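# Estimating the Expected Optimal Cost of Clustering Uncertain Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An uncertain data set describes exponentially many possible worlds, each with its own optimal clustering. Cormode and McGregor asked for the expected cost of this optimum, and suggested sampling worlds. Direct sampling can need exponentially many worlds, and already on the line the answer can be the permanent of an arbitrary stochastic matrix.

We show that uncertainty nevertheless costs only a factor $1+\epsilon$ in the approximation ratio. For independent points with explicitly listed discrete distributions, any polynomial-time $\alpha$-approximation for $k$-center, $k$-median or $k$-means on certain data yields a randomized polynomial-time $\alpha(1+\epsilon)$-approximation of the expected optimum. This holds in any metric, with $k$ part of the input, with or without outliers, and with no restriction on the probabilities or the aspect ratio.

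The main tool is a fully polynomial randomized approximation scheme for the probability that independent, non-identical draws take at least $s$ distinct values. We extend the reduction to mixtures of log-concave distributions in Euclidean space, and show that arbitrary correlations within pairs, capacities, or exponentially large weights each make approximation NP-hard.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Clustering, Probabilistic Data, Approximate Counting

## 1. INTRODUCTION

A database of noisy readings or doubtful record matches does not hold one data set. It holds a probability distribution over data sets, called possible worlds. A numerical query has a value in each world, and its standard answer is the expectation of that value. For sums and counts, linearity of expectation makes this easy to find. Much less is known when the query is itself an optimization problem, as the queries of data mining usually are.

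We study the query "how well can the data be described by $k$ clusters?" Each point is given by a probability distribution function (pdf) over locations, independently of the other points. The task is to estimate the expectation of the optimal $k$-center, $k$-median or $k$-means cost. Cormode and McGregor [11, Section 6] posed this problem under the name *expected clustering cost*, and suggested drawing some worlds and clustering each.

That approach works when the largest possible cost is within a polynomial factor of the mean. In general it is not. A world is expensive only if its points spread over more than $k$ well-separated regions, and this can require about $k$ unlikely things to happen together. Such worlds can be exponentially rare and still account for the entire expectation. The problem thus contains a hard counting problem as well as a hard optimization problem. We show that the two can be separated, and that the counting problem can be solved to any desired accuracy.

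**Expected Optimum and Optimal Expectation.** Most work on clustering uncertain data fixes the centers before the world is revealed, and minimizes the expected cost. Here the minimum is inside the expectation, so the output is a number and not a set of centers. It is the cost to plan for if the uncertainty will be resolved before the centers are placed. The difference between the two optima is the value of resolving the uncertainty first. Their ratio is unbounded: one point with two possible locations has expected optimum zero for $k=1$, while every fixed center has positive expected cost.

### 1.1 Our results

- **A reduction to certain data.** In Section 6 we compute, in randomized polynomial time, a weighted list of worlds whose weighted optimal costs sum to within $1\pm\epsilon$ of the expected optimum (Theorem 8). The points must be independent, with explicit discrete pdfs. The metric, the probabilities, $k$ and the number of outliers are arbitrary. The theorem covers every objective that is within a polynomial factor of a fixed power of the optimal $k$-center radius. For each such objective, randomized algorithms can approximate the expected optimum as well as they can approximate the optimal value on certain data, up to a factor $1+\epsilon$.

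- **Upper tails of occupancy.** Throw $n$ balls independently into bins, each ball with its own distribution. In Section 5 we give a fully polynomial randomized approximation scheme (FPRAS) for the probability that at least $s$ bins are occupied, and a sampler conditioned on this event (Theorem 7). More generally, each bin may count balls up to its own cap. With $n$ bins and $s=n$, this probability is the permanent.

- **Extensions and limits.** In Section 7 we handle mixtures of log-concave distributions in Euclidean space, in a real-number model, and points conditioned to occupy distinct locations. We also show that three other generalizations are NP-hard to approximate, even on the line.

| Objective | Metric | Candidate centers | Ratio | Certain-data algorithm |
|---|---|---|---|---|
| $k$-center | Any | All locations | $2+\epsilon$ | [14] |
| $k$-center with outliers | Any | Any given set | $3+\epsilon$ | [8] |
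| $k$-median | Any | Any given set | $2+\epsilon$ | [9] |
| $k$-median | Any | Any given set | $1+2/e+\epsilon$ | preprint [24] |
| $k$-means | Any | Any given set | $5+\epsilon$ | preprint [6] |
| $k$-median, $k$-means | $\mathbb R^D$, $D$ fixed | Any given set | $1+\epsilon$ | [13] |
| $k$-center, $k$-median, $k$-means | Line | Any given set | FPRAS | dynamic programming |
| Maximum spacing | Any | Not applicable | FPRAS | minimum spanning tree |

**Table 1: Ratios for the expected optimum of independent points with discrete pdfs**

Table 1 lists some consequences. The ratios $2$, $3$ and $1+2/e$ in the first, second and fourth rows are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, because they are optimal for certain data [16, 19]. To our knowledge, no polynomial-time constant-factor estimator was known for general pdfs with $k$ part of the input. Our running times are large polynomials, since we approximate many permanents. Example 2 shows that any solution must be able to approximate permanents.

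## 2. RELATED WORK

Cormode and McGregor [11] gave the first approximation algorithms for clustering uncertain data with centers fixed in advance. Guha and Munagala [15] obtained a constant factor for uncertain $k$-center without extra centers; see also Deng [12]. Huang and Li [18] gave an approximation scheme for constant $k$ and dimension. These results concern the optimal expectation. Work on probabilistic streams [10, 20] estimates aggregates such as the expected number of distinct values, and Ré and Suciu [25] study the probability that an aggregate passes a threshold.

The expected optimum of a geometric problem was studied for spanning trees by Kamousi, Chan and Suri [22]. The closest work to ours is by Huang and Li [17], who give FPRASs for the expected closest pair, spanning tree, perfect matching and other quantities. They treat maximum-spacing $k$-clustering in the *point probability* case, where each point has one possible location and may be absent. We take from them the idea of isolating rare worlds with the single-linkage hierarchy.

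In the point probability case, disjoint regions receive independent numbers of points, so dynamic programming applies. With general pdfs this independence is lost. For the closest pair, the relevant event is that no region receives two points, and it reduces to a permanent [17]. Clustering needs the event that at least $k+1$ regions are occupied, with no other restriction on their loads.

Our algorithm for this event calls the permanent algorithm of Jerrum, Sinclair and Vigoda [21] inside a second Markov chain. That chain is a multiset form of the down-up walk analyzed by Anari, Liu, Oveis Gharan and Vinzant [2], and its spectral gap can also be derived from their work and the theory of Lorentzian polynomials [5]. We give a short direct proof by squaring the generator, in the manner of [4]. We also use the standard methods of annealing, as in [21], and of sampling from a union of events [23].

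## 3. PROBLEM DEFINITIONS

The input lists a set $V$ of $m\ge2$ locations with rational distances $d$, a nonempty set $F\subseteq V$ of candidate centers, and integers $k\ge1$ and $z\ge0$. The distances form a metric, except that distinct locations may be at distance zero.

The input also lists the pdfs of $n\ge2$ independent random variables $X=(X_1,\dots,X_n)$ with values in $V\cup\{\perp\}$, where $\perp$ means that the point is absent. All probabilities are rational, all numbers are written in binary, and $N$ is the length of the input. A *world* is a vector $x\in(V\cup\{\perp\})^n$.

*Definition 1.* A clustering of a world $x$ chooses a nonempty set $C\subseteq F$ of at most $k$ centers and discards at most $z$ points as outliers. Consider the distances $d(x_i,C)$ of the remaining present points. The values $\mathrm{opt}_{\mathrm{cen}}(x)$, $\mathrm{opt}_{\mathrm{med}}(x)$ and $\mathrm{opt}_{\mathrm{mea}}(x)$ are the least possible maximum, sum, and sum of squares of these distances. An empty maximum is zero. We write $R(x)=\mathrm{opt}_{\mathrm{cen}}(x)$.

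We use only one property of these objectives.

*Definition 2.* For a positive integer $q$ and $K\ge1$, a function $f$ on worlds is *$(q,K)$-comparable* if
$$R(x)^q/K\le f(x)\le K\,R(x)^q\qquad\text{for every world }x.$$

The three objectives are $(1,1)$-, $(1,n)$- and $(2,n)$-comparable. The least sum of cluster radii is $(1,n)$-comparable. So is the optimum under any monotone symmetric norm that equals 1 on unit coordinate vectors. If $F=V\subset\mathbb R^D$, allowing centers anywhere in $\mathbb R^D$ changes the radius by at most a factor 2, so those versions are comparable with $K=4n$.

For another example, let $F=V$ and $z=0$. The *maximum spacing* $\sigma$ is the largest number such that the present points can be split into $k+1$ nonempty groups at mutual distance at least $\sigma$. It is zero if at most $k$ points are present. Among $k+1$ points from different groups, two share a center, so $\sigma\le2R$. Joining points at distance at most $\sigma$ leaves at most $k$ components, so $R\le n\sigma$. Hence $\sigma$ is $(1,n)$-comparable.

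*Definition 3.* An *$\alpha$-estimate* of $a\ge0$ is a number in $[a,\alpha a]$. The *expected clustering cost* problem for $f$ is to find an $\alpha$-estimate of $\mathsf E[f(X)]$.

Throughout, $I[A]$ is the indicator of an event $A$, and error parameters lie in $(0,1)$.

## 4. FROM CLUSTERING TO OCCUPANCY

### 4.1 Characteristics of the Expected Optimum

In the following examples, $F=V=\{1,\dots,n\}$ lies on the line, $k=n-1$ and $z=0$. All three objectives equal 1 if every location is occupied, and 0 otherwise.

*Example 1.* Let $X_i=i$ with probability $1/2$, and $X_i=\perp$ otherwise. The expected optimum is $2^{-n}$. With overwhelming probability, polynomially many sampled worlds all have cost zero. So direct sampling achieves no finite ratio, even with constant probabilities and linear aspect ratio. □

*Example 2.* Let $\Pr[X_i=j]=p_{ij}$ for a row-stochastic matrix $P$. The expected optimum is $\operatorname{per}P$, so computing it exactly is #P-hard [26]. Moreover, an estimator with any polynomial ratio gives an approximation scheme for the permanent: apply it to a block diagonal matrix with $T$ copies of $P$, and take the $T$-th root. □

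*Example 3.* Let $X_i$ be uniform on $\{i,i+1\}$, with addition modulo $n$. Exactly two possible worlds have positive cost, and they differ in every coordinate. So we cannot explore the expensive worlds by moving one point at a time. However, both worlds put the same number of points at each location. This suggests a walk that forgets which point is which. □

### 4.2 Cost Rewriting

Partition $V\cup\{\perp\}$ into *bins*, and give bin $j$ an integer *cap* $t_j\ge0$. The *load* $\nu_j$ is the number of points in bin $j$. Define
$$G(\nu)=\sum_j\min(\nu_j,t_j). \tag{1}$$
An *occupancy event* is an event of the form $G\ge s$ for a positive integer $s$. When all caps are 1, it says that at least $s$ bins are occupied. We will approximate $R^q$, within a polynomial factor, by a positive combination of indicators of occupancy events.

Let $u(a,a')$ be the minimum, over paths from $a$ to $a'$ in $V$, of the longest step on the path. Then $u\le d\le mu$. For each $r\ge0$, the relation $u(a,a')\le r$ is an equivalence relation. Let $0=r_0<r_1<\dots<r_L$ be the distinct values of $u$. Each positive value merges some classes, so $L<m$. Let $U(x)$ be the optimal $k$-center radius with $u$ in place of $d$, for the same $F$, $k$ and $z$. Thus
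$$U(x)\le R(x)\le m\,U(x). \tag{2}$$

For $1\le\ell\le L$ and $0\le t\le n$, define an occupancy event as follows. The bins are $\{\perp\}$ and the classes of the relation $u\le r_{\ell-1}$. A class that meets $F$ has cap $t$, any other class has cap $n$, and $\{\perp\}$ has cap 0. Write $G_{\ell,t}$ for the resulting function (1), and let
$$A_{\ell,t}=\{G_{\ell,t}\ge kt+z+1\}.$$

LEMMA 1. *$U(x)\ge r_\ell$ if and only if $x\in A_{\ell,t}$ for some $t\in\{0,\dots,n\}$.*

PROOF. At $u$-radius $r_{\ell-1}$, a center covers exactly its own class. Let $\nu_1\ge\nu_2\ge\cdots$ be the loads of the classes that meet $F$, padded with zeros. Let $\nu_0$ be the number of present points in the other classes. The least number of uncovered points is $\nu_0+\sum_{j>k}\nu_j$.

For every $t\ge0$,
$$\sum_{j\ge1}\min(\nu_j,t)\le kt+\sum_{j>k}\nu_j,$$
with equality at $t=\nu_{k+1}$. So the least number of uncovered points is $\max_{0\le t\le n}(G_{\ell,t}-kt)$. It exceeds $z$ exactly when $U(x)>r_{\ell-1}$, that is, when $U(x)\ge r_\ell$. □

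Put $J=m(n+1)$ and
$$h(x)=\sum_{\ell=1}^L\sum_{t=0}^n r_\ell^{\,q}\,I[x\in A_{\ell,t}]. \tag{3}$$

LEMMA 2. *For every world $x$, $\;R(x)^q/m^q\le h(x)\le J\,R(x)^q$.*

PROOF. If $U(x)=0$, then $h(x)=0$ by Lemma 1. If $U(x)=r_\ell>0$, then some event of level $\ell$ holds and no event of a higher level holds. The sum (3) has at most $J$ terms, so $U^q\le h\le JU^q$ in both cases. Now apply (2). □

The polynomial loss in Lemma 2 will affect only the number of samples, and not the approximation ratio.

## 5. UPPER TAILS OF OCCUPANCY

Fix $b$ bins with caps, and let $p_{ij}$ be the probability that point $i$ falls in bin $j$. Let $\gamma$ be the smallest positive $p_{ij}$. An *outcome* $y\in[b]^n$ records the bin of each point, and has probability $\Pr[y]=\prod_i p_{i,y_i}$. We write $G(y)$ for the value of (1) on its loads, so $0\le G(y)\le n$.

To make large values of $G$ common, we tilt the distribution. For $\lambda\ge1$, let
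$$\mu_\lambda(y)=\frac{\Pr[y]\,\lambda^{G(y)}}{Z(\lambda)},\qquad Z(\lambda)=\mathsf E[\lambda^G].$$
We first sample from $\mu_\lambda$ and then remove the tilt. We use two published results.

**Approximating the permanent [21].** Given a nonnegative rational square matrix, a randomized algorithm finds its permanent within a factor $1\pm\eta$, with probability at least $1-\delta$, in time polynomial in the input size, $1/\eta$ and $\log(1/\delta)$.

**Alexandrov's inequality [1].** For nonnegative columns $v_1,\dots,v_{n-2}\in\mathbb R^n$, the symmetric bilinear form $B(a,a')=\operatorname{per}(v_1,\dots,v_{n-2},a,a')$ satisfies
$$B(a,a')^2\ge B(a,a)\,B(a',a')$$
for all nonnegative $a$ and all real $a'$.

It follows that $B$ has at most one positive eigenvalue. Indeed, if $B\ne0$ then $B(\mathbf 1,\mathbf 1)>0$, so $B(a',a')\le0$ on the hyperplane $B(\mathbf 1,a')=0$.

### 5.1 A Walk on Load Vectors

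For a nonnegative integer vector $\nu$ with sum $n$, let $P[\nu]$ be the $n\times n$ matrix containing $\nu_j$ copies of the column $p_j=(p_{ij})_{i\in[n]}$. Write $\nu!=\prod_j\nu_j!$. Each outcome with loads $\nu$ accounts for $\nu!$ terms of the permanent, so
$$\operatorname{per}P[\nu]=\nu!\,\Pr[\text{the loads are }\nu]. \tag{4}$$
Define $c(\nu)=\lambda^{G(\nu)}\operatorname{per}P[\nu]$, and let $e_j$ be the $j$-th unit vector. The *load walk* moves among the vectors with $c(\nu)>0$. One step from $\nu$ is as follows.

1. Choose a bin $j$ with probability $\nu_j/n$.
2. Move to $\nu-e_j+e_l$, choosing $l\in[b]$ with probability proportional to $c(\nu-e_j+e_l)$.

LEMMA 3. *Let $\tau$ be a nonnegative integer vector with sum $n-2$. The matrix $A$ with entries $A_{jl}=c(\tau+e_j+e_l)$ has at most one positive eigenvalue.*

PROOF. Let $A^0_{jl}=\operatorname{per}P[\tau+e_j+e_l]$. This equals $B(p_j,p_l)$, where $B$ is the form whose fixed columns are given by $\tau$. So $A^0$ has at most one positive eigenvalue.

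Put $\Delta_j=G(\tau+e_j)-G(\tau)$. Since $G$ is a sum of concave functions of single coordinates,
$$G(\tau+e_j+e_l)\le G(\tau)+\Delta_j+\Delta_l,$$
with equality when $j\ne l$. As $\lambda\ge1$, this gives
$$A=\lambda^{G(\tau)}\,\Lambda A^0\Lambda-E,$$
where $\Lambda=\operatorname{diag}(\lambda^{\Delta_j})$ and $E$ is a nonnegative diagonal matrix. Neither a congruence nor the subtraction of a positive semidefinite matrix increases the number of positive eigenvalues. □

LEMMA 4. *The load walk is reversible with respect to the distribution of the loads under $\mu_\lambda$. Its transition operator $T$ has 1 as a simple eigenvalue, and its other eigenvalues lie in $[0,1-1/n]$.*

PROOF. Draw $y$ from $\mu_\lambda$ and permute its coordinates uniformly at random, obtaining a word $w\in[b]^n$. There are $n!/\nu!$ words with loads $\nu$, so by (4) each has probability $c(\nu)/(n!\,Z(\lambda))$. Inner products below refer to this distribution.

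Let $Q_i$ be conditional expectation given all coordinates of $w$ except the $i$-th. It is an orthogonal projection. Resampling a uniformly chosen coordinate from its conditional distribution changes the loads by one step of the walk. Hence, on functions of the loads, $T=\frac1n\sum_iQ_i$. So $T$ is self-adjoint with eigenvalues in $[0,1]$, and the walk is reversible.

Let $\mathcal L=n(\mathrm{Id}-T)=\sum_i(\mathrm{Id}-Q_i)$. For a function $\phi$ of the loads,
$$\|\mathcal L\phi\|^2=\langle\phi,\mathcal L\phi\rangle+\sum_{i\ne i'}\langle\phi-Q_i\phi,\ \phi-Q_{i'}\phi\rangle. \tag{5}$$

We claim that every term of the last sum is nonnegative. By symmetry take $\{i,i'\}=\{1,2\}$, and condition on $w_3,\dots,w_n$. The distribution of $(w_1,w_2)$ is then proportional to a matrix $A$ from Lemma 3. Subtracting a constant does not change $\phi-Q_1\phi$ or $\phi-Q_2\phi$, so assume that $\phi$ has conditional mean zero.

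Both $\phi$ and $A$ are symmetric in the two coordinates. So there is one function $g$ such that $Q_2\phi=g(w_1)=:g_1$ and $Q_1\phi=g(w_2)=:g_2$. Using $\mathsf E[\phi g_1]=\mathsf E[g_1^2]$ and $\mathsf E[\phi g_2]=\mathsf E[g_2^2]$, expansion gives
$$\mathsf E[(\phi-g_1)(\phi-g_2)]=\mathsf E[(\phi-g_1-g_2)^2]-\mathsf E[g_1g_2].$$
We have $\mathbf 1^{\top}A\mathbf 1>0$, and $g^{\top}A\mathbf 1=0$ because $\mathsf E[g_1]=0$. If $g^{\top}Ag$ were positive, $A$ would be positive definite on the plane spanned by $\mathbf 1$ and $g$, contrary to Lemma 3. So $\mathsf E[g_1g_2]\le0$. Averaging over $w_3,\dots,w_n$ proves the claim.

By (5), every eigenvalue $\theta\ge0$ of $\mathcal L$ satisfies $\theta^2\ge\theta$, so $\theta=0$ or $\theta\ge1$.

Finally, the walk is irreducible. We can turn any possible outcome into any other by changing one coordinate at a time. By independence every intermediate outcome is possible, and each change moves one unit of load. So the eigenvalue 1 of $T$ is simple. □

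Note that this spectral gap does not depend on $\lambda$ or on the probabilities.

### 5.2 Sampling Tilted Outcomes

LEMMA 5. *For rational $\lambda\ge1$, we can sample from $\mu_\lambda$ within total variation distance $\eta$ in time polynomial in $N$, the bit length of $\lambda$, and $1/\eta$.*

PROOF. Suppose first that permanents can be computed exactly. Start the walk at the loads of any possible outcome. This state has stationary probability at least $(\gamma/\lambda)^n$. By Lemma 4, the distance from stationarity after $S$ steps is at most $(\lambda/\gamma)^{n/2}e^{-S/n}$. This is at most $\eta/2$ for a polynomially large $S$.

Given the loads $\nu$, the tilt is constant. By (4), the conditional probability that the first point lies in bin $j$ is proportional to
$$\nu_j\,p_{1j}\operatorname{per}P'[\nu-e_j],$$
where $P'$ omits the first row and bins with $\nu_j=0$ are excluded. Choose this bin, decrease its load, and continue with the other points in turn.

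The procedure makes $S+n$ choices that involve permanents. In each, the probabilities are proportional to at most $b$ permanents with known coefficients. Replace each permanent by a fresh estimate with relative error $\eta'$ and failure probability $\eta'/b$. This changes each choice by at most $3\eta'$ in total variation. With $\eta'=\eta/(6(S+n))$, the exact and approximate procedures can be coupled to agree with probability at least $1-\eta/2$. □

### 5.3 Removing the Tilt

Draw $y$ from $\mu_\lambda$, and accept it with probability $I[G(y)\ge s]\,\lambda^{s-G(y)}$. An accepted outcome has the original distribution conditioned on $G\ge s$. The probability of acceptance is
$$\mathrm{acc}(\lambda)=\frac{\lambda^s\Pr[G\ge s]}{Z(\lambda)}. \tag{6}$$
The danger is that, as $\lambda$ grows, the mass of $\mu_\lambda$ might jump from below $s$ to above $s$, leaving $\mathrm{acc}(\lambda)$ exponentially small for every $\lambda$. A second use of the spectral gap rules this out.

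Let $\lambda_i=(1+1/n)^i$ for $0\le i\le i^*$, where $i^*=\lceil n^2\log_2(1/\gamma)\rceil$. These numbers have polynomial bit length, and $\lambda_{i^*}\ge\gamma^{-n}$.

LEMMA 6. *If $\Pr[G\ge s]>0$, then $\mathrm{acc}(\lambda_i)\ge1/(6n)$ for some $i\le i^*$.*

PROOF. Let $\beta_i=\mu_{\lambda_i}(G\ge s)$. Before normalization, the outcomes with $G\ge s$ have total weight at least $\gamma^n\lambda^s$, and the others have total weight at most $\lambda^{s-1}$. Hence $\beta_{i^*}\ge1/2$.

Take the first $i$ with $\beta_i\ge1/4$. If $i=0$, then $\mathrm{acc}(\lambda_0)=\beta_0\ge1/4$. Otherwise, $\mu_{\lambda_i}\le e\,\mu_{\lambda_{i-1}}$ pointwise, because $0\le G\le n$. So $1/4\le\beta_i\le e/4<3/4$.

Let $\phi=I[G\ge s]$, and let $\nu,\nu'$ be consecutive states of the stationary walk for $\lambda_i$. Lemma 4 gives
$$\frac3{16}\le\operatorname{Var}(\phi)\le n\,\langle\phi,(\mathrm{Id}-T)\phi\rangle=n\Pr[G(\nu)\ge s>G(\nu')].$$
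One step lowers $G$ by at most 1, so the last event implies $G(\nu)=s$. An outcome with $G=s$ is always accepted. Therefore $\mathrm{acc}(\lambda_i)\ge3/(16n)\ge1/(6n)$. □

THEOREM 7. *Let $A$ be an occupancy event for independent points. We can decide in polynomial time whether $\Pr[A]=0$. If $\Pr[A]>0$, then in time polynomial in $N$ and $1/\eta$ we can*

*(a) estimate $\Pr[A]$ within a factor $1\pm\eta$, with probability at least $1-\eta$, and*

*(b) sample a world conditioned on $A$, within total variation distance $\eta$.*

PROOF. The largest possible value of $G$ is the largest number of points that can be placed in bins of capacities $t_j$, using only pairs with $p_{ij}>0$. This is a maximum flow problem, and it decides whether $\Pr[A]=0$.

Suppose $\Pr[A]>0$, and assume for now that we have exact samples from each $\mu_{\lambda_i}$. Estimate every $\mathrm{acc}(\lambda_i)$ within additive error $\eta/(100n)$, and choose the index $i$ with the largest estimate. By Lemma 6, $\mathrm{acc}(\lambda_i)\ge1/(7n)$, so its estimate has relative error at most $\eta/10$.

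Since $Z(1)=1$,
$$Z(\lambda_i)=\prod_{i'<i}\mathsf E_{\mu_{\lambda_{i'}}}\big[(1+1/n)^G\big].$$
Each factor is the mean of a variable with values in $[1,e]$. Estimate each within relative error $\eta/(10(i^*+1))$. By Hoeffding's inequality, polynomially many samples make all these estimates accurate with probability at least $1-\eta/3$. Solving (6) for $\Pr[G\ge s]$ gives (a).

For (b), make up to $\lceil7n\ln(3/\eta)\rceil$ trials at $\lambda_i$, and take the first accepted outcome. All trials fail with probability at most $\eta/3$. Then draw the location of each point independently from its pdf conditioned on its bin.

Both procedures use polynomially many samples. Supply them by Lemma 5, with errors that sum to at most $\eta/3$. □

The direction of the inequality matters. Regard points as elements and bins as sets, with each element choosing uniformly among the sets that contain it. Then "at most $s$ bins are occupied" has positive probability exactly when there is a set cover of size at most $s$. So the lower tail is NP-hard to approximate within any factor.

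## 6. ESTIMATING THE EXPECTED COST

We now sample worlds in proportion to the rough cost $h$, and correct each sample by its true cost.

THEOREM 8. *Fix $q$. Given independent points with explicit discrete pdfs, and parameters $K$ and $\epsilon$, a randomized algorithm outputs worlds $x^1,\dots,x^M$ and weights $\omega_1,\dots,\omega_M\ge0$ in time polynomial in $N$, $K$ and $1/\epsilon$. For each $(q,K)$-comparable function $f$, with probability at least $9/10$,*
$$(1-\epsilon)\,\mathsf E[f(X)]\le\sum_{i=1}^M\omega_i f(x^i)\le(1+\epsilon)\,\mathsf E[f(X)].$$

PROOF. Let $a_{\ell,t}=r_\ell^{\,q}\Pr[A_{\ell,t}]$ and $H=\sum_{\ell,t}a_{\ell,t}=\mathsf E[h(X)]$. By Lemma 2, $f$ vanishes wherever $h$ does, and elsewhere
$$\frac1{KJ}\le\frac{f(x)}{h(x)}\le Km^q. \tag{7}$$
Theorem 7 decides whether $H=0$. In that case $\mathsf E[f(X)]=0$, and we output the empty list.

Otherwise, consider an ideal experiment. Choose $(\ell,t)$ with probability $a_{\ell,t}/H$, and draw a world conditioned on $A_{\ell,t}$. By (3), the result is $x$ with probability $\Pr[X=x]\,h(x)/H$. So $W=f(x)/h(x)$ has mean $\mathsf E[f(X)]/H$. By (7),
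$$\mathsf E[W^2]\le\Gamma\,\mathsf E[W]^2,\qquad\text{where }\Gamma=K^2Jm^q. \tag{8}$$
Take $M=\lceil400\,\Gamma/\epsilon^2\rceil$ independent samples. By Chebyshev's inequality, their average is within a factor $1\pm\epsilon/4$ of $\mathsf E[W]$, except with probability $1/25$.

The algorithm imitates this experiment using Theorem 7 with $\eta=\epsilon/(200(M+J))$. It computes estimates $\hat a_{\ell,t}$ and their sum $\hat H$. It then draws $M$ indices in proportion to $\hat a_{\ell,t}$, and samples a world $x^i$ for each. It sets
$$\omega_i=\frac{\hat H}{M\,h(x^i)},$$
or $\omega_i=0$ if $h(x^i)=0$.

All estimates are accurate except with probability $J\eta$. When they are, each sampled world is within total variation distance $3\eta$ of an ideal one. So the two lists can be coupled to agree except with probability $3M\eta$. The total failure probability is at most $1/25+(J+3M)\eta<1/10$. On success, the weighted sum is within a factor $(1\pm\eta)(1\pm\epsilon/4)$ of $\mathsf E[f(X)]$. □

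COROLLARY 9. *Let $f$ be $(q,K)$-comparable, with $q$ fixed and $K$ polynomial in $N$. Suppose that an algorithm finds an $\alpha$-estimate of $f(x)$ for any given world, with probability at least $3/4$. For independent points with explicit discrete pdfs, we can then find an $\alpha(1+\epsilon)$-estimate of $\mathsf E[f(X)]$ with probability at least $1-\delta$. The number of calls to the algorithm and the additional time are polynomial in $N$, $1/\epsilon$ and $\log(1/\delta)$.*

PROOF. Apply Theorem 8 with error $\epsilon/3$. Estimate each $f(x^i)$, taking medians of repeated calls so that all $M$ estimates are $\alpha$-estimates with probability at least $9/10$. Divide their weighted sum by $1-\epsilon/3$. Since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, the result is an $\alpha(1+\epsilon)$-estimate with probability at least $4/5$. Return the median of $O(\log(1/\delta))$ independent runs. □

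The cost of an $\alpha$-approximate clustering is an $\alpha$-estimate of the optimum. Applying the corollary to the algorithms in the last column of Table 1 therefore proves its entries.

## 7. EXTENSIONS

We give two wider input models in which the reduction still works, and three changes under which it cannot.

**Continuous Distributions.** Suppose that each point, when present, is drawn from a finite mixture of log-concave distributions on $\mathbb R^D$. Gaussians, uniform distributions on convex bodies, and point masses are all allowed as components. The mixture weights are arbitrary rationals. We assume that we can sample each component and know its mean and covariance, and we count real arithmetic operations, including square roots, at unit cost.

THEOREM 10. *For independent points in this model, Corollary 9 holds for Euclidean $k$-center, $k$-median and $k$-means, with centers anywhere in $\mathbb R^D$ and any number of outliers.*

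PROOF. Let $V=F$ be the set of all $m$ components, where components of different points count as different. Let $(Y_v)_{v\in V}$ be independent samples from them, and put
$$d(v,v')=\big(\mathsf E\|Y_v-Y_{v'}\|^2\big)^{1/2}.$$
This satisfies the triangle inequality and is computable from the means and covariances. The choice of components is a world $x$ of a discrete instance on $(V,d)$, and the actual points are $Y_{x_1},\dots,Y_{x_n}$, with absent points omitted. Let $\tilde R(x,Y)$ be their optimal Euclidean radius and $f(x,Y)$ their optimal cost. Then $\tilde R^q\le f\le n\tilde R^q$, with $q\in\{1,2\}$.

If $d(v,v')=0$, then $Y_v=Y_{v'}$ almost surely. For each other pair, consider the ratio $\xi=\|Y_v-Y_{v'}\|/d(v,v')$. The difference $Y_v-Y_{v'}$ is log-concave. So there is an absolute constant $C_0$ such that
$$\mathsf E[\xi^{2q}]\le C_0\qquad\text{and}\qquad\Pr[\xi\le\theta]\le C_0\theta\quad\text{for all }\theta>0.$$
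The first bound is Borell's moment inequality [3]. The second is the Carbery–Wright inequality [7] for the polynomial $\|\cdot\|^2$.

Let $\xi_{\max}$ and $\xi_{\min}$ be the extreme ratios. Using $Y_v$ for each discrete center $v$ shows that $\tilde R\le\xi_{\max}R(x)$. Using the component of one member of each Euclidean cluster as a discrete center shows that $\tilde R\ge\xi_{\min}R(x)/2$. Also $\mathsf E[\xi_{\max}^{2q}]\le C_0m^2$, and $\xi_{\min}\ge1/(C_0m^2)$ with probability at least $1/2$.

Run the experiment of Theorem 8, drawing a fresh $Y$ for each sample, and let $W=f(x,Y)/h(x)$. Since $f=0$ almost surely when $h(x)=0$, we still have $\mathsf E[W]=\mathsf E[f]/H$. Lemma 2 gives
$$\mathsf E[W^2]\le C_0n^2m^{2q+2},\qquad \mathsf E[W]\ge\frac1{2J(2C_0m^2)^q}.$$
So (8) holds with a polynomial $\Gamma$, and the remaining arguments are unchanged. □

**One-to-One Linkage.** In record linkage, two records often cannot refer to the same entity. We model this by conditioning on the event that no two present points share a location. Distinct locations may still be arbitrarily close.

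THEOREM 11. *Theorems 7 and 8 and Corollary 9 hold under this conditioning, provided that the conditioning event has positive probability.*

PROOF. Sections 4.2 and 6 use independence only through Theorem 7. To prove that theorem here, we run the walk on the empty locations.

Give each point a private copy of $\perp$. There are now $m+n$ slots, of which exactly $m$ are empty. Suppose that bin $j$ has $m_j$ slots, and $\kappa_j$ of them are empty. Let $\tilde P[\kappa]$ be the square matrix whose rows are indexed by slots, and whose columns are the $n$ pdfs together with $\kappa_j$ copies of the indicator vector of each bin $j$. Under the product distribution,
$$\operatorname{per}\tilde P[\kappa]=\kappa!\,\Pr[\text{the points use distinct slots, with empty counts }\kappa].$$
This replaces (4), up to a normalizing constant.

The function $G=\sum_j\min(m_j-\kappa_j,t_j)$ is again a sum of concave functions of single coordinates, and one step changes it by at most 1. Lemma 3 holds with the pdfs as additional fixed columns. The possible sets of occupied slots are the bases of a transversal matroid, so single exchanges connect them and the walk is irreducible. Thus Lemma 4 holds with gap $1/m$.

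Let $\gamma$ now be the smallest positive entry of a pdf. Every possible world has conditional probability at least $\gamma^n$, and bipartite matching finds one. Given $\kappa$, we sample a term of $\operatorname{per}\tilde P[\kappa]$ column by column, using permanents of minors, and read off the world. This gives Lemma 5. Lemma 6 follows with $1/(6m)$ in place of $1/(6n)$.

Finally, any matchable set of slots extends to a basis. So the largest value of $G$ is the maximum flow from points through unit-capacity slots to bins of capacities $t_j$. The proof of Theorem 7 now applies, with $m$ in place of $n$ in the additive errors and the number of trials. □

**Correlations, Capacities and Weights.** Each of the following changes makes the expected optimum hard to approximate, although the cost of any one world in the constructed instances is easy to find.

THEOREM 12. *Let the locations lie on the line, with $F=V$ and $z=0$.*

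*(a) Suppose that the points come in independent pairs, with an explicit joint distribution for each pair. For each of the three objectives, it is NP-hard to decide whether the expected optimum is positive.*

*(b) The same holds for independent points if each center may serve at most three points, where several centers may share a location.*

*(c) For independent points with weights written in binary, it is NP-hard to find a $2^n$-estimate of the expected weighted $k$-median optimum.*

PROOF. (a) Take an instance of three-dimensional matching on disjoint sets $S_1,S_2,S_3$ of size $t$, in which every element lies in some triple. Place $S_2\cup S_3$ at distinct integers. For each $a\in S_1$, create a pair of points distributed uniformly over the pairs $(a',a'')$ for which $(a,a',a'')$ is a triple. With $k=2t-1$, a world has positive cost exactly when its $2t$ points are distinct, that is, when the chosen triples form a perfect matching.

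(b) Take an instance of exact cover with $3t$ elements and $m\ge2$ sets of size three, in which every element lies in some set. Give each set a location holding one certain point. Each element is a point distributed uniformly over the sets that contain it. If $\nu_j\le3$ elements land at location $j$, then the number of centers needed for cost zero is
$$\sum_j\lceil(1+\nu_j)/3\rceil=m+|\{j:\nu_j=3\}|.$$
Let $k=m+t-1$, which gives enough total capacity in every world. The cost is positive exactly when $t$ locations receive three elements each. This is possible exactly when there is an exact cover.

(c) Take a 3-CNF formula with $t$ clauses. Let $n$ be the number of variables plus the number of clauses, and let $w=7^nt$. Give each literal a block of $t+1$ consecutive integers, numbered $0,\dots,t$, with different blocks at distance at least $w$.

Each variable is a point of weight 1. It lies at position 0 in the block of one of its two literals, chosen uniformly, and we regard that literal as false. Clause $j$ is a point of weight $w$. It lies at position $j$ in the block of one of its literals, chosen uniformly.

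Let $k=n-1$. The optimal cost is the minimum, over pairs of points, of their distance times the smaller of their weights. This is a lower bound because two points must share a center. It is attained by opening a center at every point except the lighter point of the best pair.

If the formula is unsatisfiable, then in every world some clause point shares a block with a variable point, so the cost is at most $t$. If it is satisfiable, then some world of probability at least $3^{-n}$ has no such pair, and its cost is at least $w$. The expectation is then at least $(7/3)^nt>2^nt$. □

**Open Problems.** Lemma 6 uses the fact that one step changes $G$ by at most 1. It therefore does not cover centers with different prices under a common budget. It also remains open whether a bicriteria guarantee, comparing $k$ with $(1+\epsilon)k$ centers, can avoid permanents and be achieved in nearly linear time.
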